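# Exact Equilibria in Finite Solar Renewable Energy Certificate Markets with Private Inventories

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a Solar Renewable Energy Certificate (SREC) market, a regulated firm sees its own inventory and the price, but not the inventories of other firms. Shrivats, Firoozi and Jaimungal posed this $N$-firm problem and approximated it by a mean-field game. We construct exact equilibria for every $N\ge2$. We assume one compliance period, quadratic generation and trading costs, a common convex penalty of bounded slope, and nondegenerate Gaussian noise whose covariance is analytic in time. No genericity condition is needed.

With price-taking firms, there is an equilibrium that attains the full-information optimum. It is the only one whose price is a spatially analytic, time-regular function of current inventories. The path of this single price reveals all $N$ inventories without delay, up to a relabelling of identical firms. We also construct an exact Nash equilibrium in which firms account for the effect of their inventories on the price and the market clears along equilibrium play. There, generation is shown to be nonnegative only under a lower bound on baseline output. Finally, suppose that noises are independent and parameters lie in a fixed compact range. Then every price-taking equilibrium, for any information structure between private and full, has a price within $O(1/N)$ of ours at each time before the deadline.

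## 1. Introduction

Certificate markets are among the main instruments of climate policy. In an SREC market, each regulated firm must hand in a prescribed number of certificates by a deadline and is fined for any shortfall. It obtains certificates by generating solar power, whose output is random, or by buying them from other firms. The usual argument for such a market is that nobody needs to know every firm's position, because the price does the coordinating. This paper asks whether that argument is correct in a dynamic market with finitely many firms.

Equilibrium models of certificate prices, such as [3] for cap and trade and [6] for SRECs, treat the state of the market as public. Shrivats, Firoozi and Jaimungal [19] drop this assumption. Each of their $N$ firms must adapt its generation and trading to its own inventory and the endogenous price. They identify private information as an obstacle to solving this problem and pass to the mean-field limit, where the price is constant and carries no information.

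The same obstacle appears elsewhere. Fujii and Takahashi [11] construct finite-agent equilibria by letting every agent observe every shock. Their Remark 3.1 names own information plus the price as the structure one would like to treat. Cecchin, Fischer, Fontana and Lanaro [4] formulate a finite market with price-based filtrations and prove existence of weak equilibria for a mean-field version.

Rational expectations theory gives reasons for pessimism. Equilibria can fail to exist [16]. The standard construction solves the full-information economy and checks that its price is revealing [12, 18]. This works generically when there are more prices than dimensions of private information [1], but not in general when there are fewer [15]. Here there is one price and there are $N$ Brownian motions. If the price is not revealing, firms must forecast each other's forecasts [20].

In this work we show that this dimension count does not apply to the market of [19]. We work with one compliance period and Assumption 2.1, which allows arbitrary positive cost coefficients, correlated noise and the exact kinked penalty.

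1. **Price-taking firms (Theorem 5.2).** For every $N\ge2$, the full-information equilibrium is also an equilibrium with private inventories, and it minimizes total cost. Its price reveals all inventories up to a relabelling of identical firms. No other equilibrium has a price given by an analytic rule (Definition 3.2).
2. **Strategic firms (Theorem 6.2).** For every $N\ge2$, there is a pricing rule under which the game with private inventories has an exact Nash equilibrium that clears the market. The sign constraint on generation is not imposed here. It holds if baseline generation is large enough.
3. **All price-taking equilibria (Theorem 7.2).** With independent noises and parameters in a fixed compact range, every price-taking equilibrium is within $O(1/N)$ of the first one before the deadline. No Markov or smoothness property of the price is assumed.

The penalty makes the price nonlinear in the inventories. Its volatility is therefore a second observable function of the state, the volatility of that function is a third, and so on. This mechanism is known in filtering [7]. The closest result is due to Clark and Crisan [5], who show that a time-independent analytic function of a diffusion identifies it when the function has no isometric symmetry. Proposition 4.2 is a version of their principle that allows time dependence and symmetries, under a condition at infinity. We prove it directly, using ideas from the geometry of equidistant foliations (see [17]).

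The main difficulty is that the pricing function is endogenous and not explicit. It might have an accidental symmetry that hides something a firm needs to know. We exclude this for all parameter values by studying states in which at most one firm is uncertain about compliance.

Sections 2 and 3 set up the model and the firms' problems. Section 4 determines what a price reveals. Sections 5 and 6 construct the equilibria, and Section 7 treats large markets. The propositions are proved in Appendix A.

## 2. The Model

### 2.1. SREC Market Rules and Assumptions

There are $N\ge2$ firms and one compliance period $[0,T]$. Firm $i$ has a requirement $R^i$ and a bounded deterministic baseline generation rate $h^i_t\ge0$. Its state $X^i_t$ is its inventory shifted by the known amount $\int_t^Th^i_s\,ds-R^i$. It chooses a rate $g^i$ of generation *above baseline* and a trading rate $\Gamma^i$, so that

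$$dX^i_t=(g^i_t+\Gamma^i_t)\,dt+dB^i_t,\qquad B_t=\int_0^ta(s)^{1/2}\,dW_s .$$

Here $W$ is an $N$-dimensional Brownian motion for a filtration $\mathbb F$. The vector $X_0\in L^2(\mathcal F_0)$ has an arbitrary joint law. Given a price process $S$, the cost of firm $i$ is

$$J^i=\mathbb E\Big[\int_0^T\Big(\tfrac{\zeta_i}2(g^i_t)^2+\tfrac{\gamma_i}2(\Gamma^i_t)^2+S_t\Gamma^i_t\Big)dt+F(X^i_T)\Big].$$

**Assumption 2.1.** The constants $\zeta_i,\gamma_i$ are positive. The matrix $a(t)$ is symmetric, positive definite and real-analytic on $[0,T]$ (for example, constant). The penalty $F$ is convex, and $\phi=-F'_+$ satisfies $\phi(-\infty)=P\in(0,\infty)$ and $\phi(+\infty)=0$.

This assumption is in force throughout. It covers the penalty $F(x)=P(-x)_+$ and the regularization used in [19]. In [19] the matrix $a$ is diagonal and firms belong to finitely many sub-populations.

### 2.2. Notation

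All filtrations satisfy the usual conditions, and $\mathbb F^Z$ is the augmented filtration generated by $Z$. We write

$$\tau=T-t,\qquad \upsilon_i=\frac1{\zeta_i}+\frac1{\gamma_i},\qquad \eta_i=\frac{1/\gamma_i}{\sum_j1/\gamma_j},\qquad (Ay)_i=\upsilon_iy_i-\frac{\eta\cdot y}{\gamma_i},$$

and $\mathcal L^0=\partial_t+\frac12\operatorname{tr}(aD^2)$. The matrix $A$ is symmetric. It is positive definite because

$$y^\top Ay=\sum_i\big(y_i^2/\zeta_i+(y_i-\eta\cdot y)^2/\gamma_i\big).$$

Let $\Sigma$ be the group of permutations of the firms that preserve $\zeta$, $\gamma$ and $a(\cdot)$. It acts on $\mathbb R^N$ by permuting coordinates. Let $\Sigma_i$ be the subgroup fixing $i$.

We often use two standard facts. First, if $X$ has bounded drift and $t>0$, the law of $X_t$ is equivalent to Lebesgue measure, by Girsanov's theorem. Second, Gronwall's inequality holds with the kernels $(T-s)^{-1/2}$ and $(s-t)^{-1/2}$ [14, §7.1].

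## 3. The Agents' Optimization Problem

### 3.1. Equilibrium Concepts

The finite-player problem in [19, Section 3] can be read with firms taking the price process as given, or with firms recognizing its dependence on their states. We treat both readings.

**Definition 3.1 (Competitive Equilibrium).** A *competitive equilibrium* consists of a càdlàg adapted price $S$ with $\mathbb E\int_0^TS_t^2dt<\infty$, filtrations $\mathbb F^{X^i_0,B^i,S}\subset\mathbb G^i\subset\mathbb F$, and controls such that:

1. with $S$ held fixed, $(g^i,\Gamma^i)$ minimizes $J^i$ over square-integrable $\mathbb G^i$-progressive controls;
2. $\sum_i\Gamma^i=0$, $dt\otimes\mathbb P$-a.e.

It has *private inventories* if $\mathbb G^i=\mathbb F^{X^i_0,B^i,S}$ for all $i$.

**Definition 3.2 (Analytic Rule).** A bounded function $\Psi$ on $[0,T)\times\mathbb R^N$ is an *analytic rule* if each $\Psi(t,\cdot)$ is real-analytic, and $\Psi$ and all its spatial derivatives are $C^1$ in $(t,x)$.

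For the game we use the weak formulation. Fix a rule $\Psi$, and under $\mathbb P$ put $X=X_0+B$ and $S_t=\Psi(t,X_t)$. A strategy of firm $i$ is an $\mathbb F^{X^i,S}$-progressive pair $(g^i,\Gamma^i)$. A profile is *admissible* if the Girsanov exponential giving $X$ the drift $(g^i+\Gamma^i)_i$ is a martingale, and the controls are square integrable under the new measure. Costs are computed under that measure.

**Definition 3.3 (Market-Clearing Nash Equilibrium).** This is a rule $\Psi$ and an admissible profile with $\sum_i\Gamma^i=0$, such that no firm can lower its cost by an admissible unilateral deviation.

### 3.2. Optimal Controls

**Proposition 3.4 (Optimality Conditions).** A control is optimal in Definition 3.1 if and only if

$$g^i=Y^i/\zeta_i,\qquad\Gamma^i=(Y^i-S)/\gamma_i\tag{3.1}$$

for a $\mathbb G^i$-martingale $Y^i$ with $-Y^i_T\in\partial F(X^i_T)$. In every competitive equilibrium, for $t<T$,

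$$S_t=\eta\cdot Y_t,\qquad dX_t=AY_t\,dt+dB_t,\qquad Y^i_t=\mathbb E[\phi(X^i_T)\mid\mathcal G^i_t].\tag{3.2}$$

*Proof.* See Appendix A.1. ∎

These are the conditions derived in [19] for the regularized penalty. Since $Y^i\ge0$, the constraint $h^i+g^i\ge0$ of [19] never binds for a price taker.

### 3.3. Backward Equations

All our nonlinear equations have the form

$$\mathcal L^0V+q(DV)=0,\qquad V(T,\cdot)=V_T,\tag{3.3}$$

in some space dimension, where $V$ may be vector-valued, $q$ is a homogeneous quadratic map and $V_T$ is Lipschitz. A *solution on* $[t_0,T]$ is continuous, is $C^{1,2}$ for $t<T$, and has bounded gradient.

**Proposition 3.5 (Quadratic Systems).**

(a) Solutions of (3.3) are unique. If solutions on $[t_0,T]$ obey a gradient bound independent of $t_0$, there is a solution on $[0,T]$.

(b) In that case the entries of $DV$ are analytic rules, and $|D^{k+1}V|\le C_k\tau^{-k/2}$. The constant depends only on $k$, $T$, the dimensions, and bounds for $DV,q,a,a^{-1}$. Moreover $DV(t,x')\to DV_T(x)$ as $(t,x')\to(T,x)$, at each continuity point $x$ of $DV_T$.

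(c) If also $DV_T(\cdot+x^n)\to DV^\infty_T$ a.e. for a Lipschitz $V_T^\infty$, then $DV(t,\cdot+x^n)\to DV^\infty(t,\cdot)$ pointwise for $t<T$. Here $V^\infty$ is the solution with data $V_T^\infty$.

*Proof.* See Appendix A.2. ∎

A planner who sees all inventories solves $\mathcal L^0V=\frac12\nabla V^\top A\nabla V$ with $V_T=\sum_iF(x_i)$. The marginal values $u=-\nabla V$ then satisfy

$$\mathcal L^0u_i+Au\cdot\nabla u_i=0,\qquad u_i(T,x)=\phi(x_i).\tag{3.4}$$

For $\alpha>0$, let $U_i^\alpha$ solve the one-dimensional version of the planner's equation, with $a_{ii}$ and $\alpha$ in place of $a$ and $A$. Then $y_i^\alpha=-\partial_zU_i^\alpha$ solves Burgers' equation

$$\partial_ty+\tfrac12a_{ii}\,\partial_z^2y+\alpha y\,\partial_zy=0,\qquad y(T,\cdot)=\phi.\tag{3.5}$$

**Proposition 3.6 (Marginal Values).** The functions $u_i$ and $y_i^\alpha$ exist on $[0,T]$. For $t<T$ they take values in $(0,P)$, and:

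(a) $y_i^\alpha(t,-\infty)=P$, $y_i^\alpha(t,+\infty)=0$ and $-1/(\alpha\tau)\le\partial_zy_i^\alpha\le0$;

(b) if $y_i^\beta(t,\cdot)$ is a translate of $y_i^\alpha(t,\cdot)$, then $\alpha=\beta$.

*Proof.* See Appendix A.3. ∎

## 4. The Information in the SREC Price

A firm with a very large surplus values a certificate at $0$, and one with a very large shortfall values it at $P$. The next definition describes the price when all firms, or all but one, are in such positions. Put $\Theta(x)=P\sum_j\eta_j\mathbf 1_{\{x_j<0\}}$.

**Definition 4.1 (Compliance Profile).** Let $m\in\{1,2\}$, and set

$$\theta_i=(1-\eta_i)^m/\gamma_i,\qquad\alpha_i=1/\zeta_i+\theta_i,\qquad y_i=y_i^{\alpha_i}.$$

An analytic rule $\Psi$ has a *compliance profile of order $m$* if the following hold for all $t\in(0,T)$.

**(P1)** $\Psi(t,x)-\Theta(x)\to0$ as $\min_j|x_j|\to\infty$.

**(P2)** For every $i$ and $x_i$,
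$$\Psi(t,x)\to\eta_i\,y_i(t,x_i-\kappa\tau\theta_i)+(1-\eta_i)\kappa$$
as the other coordinates all tend to $+\infty$ (with $\kappa=0$) or all tend to $-\infty$ (with $\kappa=P$).

Order $1$ will arise for price takers and order $2$ for strategic firms.

In this section $dX_t=b_t\,dt+dB_t$ for an arbitrary bounded $\mathbb F$-progressive $b$, and $S_t=\Psi(t,X_t)$ for an analytic rule $\Psi$. Let $\mathrm{Sym}_t$ be the set of affine maps $\iota(x)=Qx+c$ satisfying

$$Qa(t)Q^\top=a(t),\qquad\Psi(t,\iota(\cdot))=\Psi(t,\cdot).$$

**Proposition 4.2 (Observability up to Symmetry).** Assume (P1). Let $t\in(0,T)$ and let $f:\mathbb R^N\to\mathbb R$ be continuous.

(a) If $f$ is invariant under $\mathrm{Sym}_t$, then $f(X_t)$ is $\mathcal F^S_t$-measurable.

(b) If $f$ is invariant under all $\iota\in\mathrm{Sym}_t$ with $Q^\top e_i=e_i$, then $f(X_t)$ is measurable for both $\mathcal F_t^{B^i,S}$ and $\mathcal F_t^{X^i,S}$.

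*Proof.* See Appendix A.4. ∎

**Proposition 4.3 (No Hidden Symmetries).** If $\Psi$ has a compliance profile, then $\mathrm{Sym}_t\subset\Sigma$ for all but finitely many $t\in(0,T)$.

*Proof.* See Appendix A.5. ∎

**Theorem 4.4 (Revelation).** Let $\Psi$ have a compliance profile, and let $f$ be continuous. If $f$ is $\Sigma$-invariant, then $f(X)$ is $\mathbb F^S$-adapted. If $f$ is $\Sigma_i$-invariant, then $f(X)$ is adapted to both $\mathbb F^{B^i,S}$ and $\mathbb F^{X^i,S}$.

*Proof.* The two propositions give measurability outside a finite set of times. Continuity of $f(X)$ extends it to all $t>0$. Right-continuity of the filtrations extends it to $t=0$. ∎

## 5. The Competitive Equilibrium

**Proposition 5.1 (Shape of Equilibrium Prices).** Suppose that a competitive equilibrium, with any filtrations $\mathbb G^i$, has $S_t=\Psi(t,X_t)$ on $[0,T)$ for an analytic rule $\Psi$. Then $\Psi$ has a compliance profile of order $1$.

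*Proof.* See Appendix A.6. ∎

The function $u(t,\cdot)$ has Lipschitz constant $C\tau^{-1/2}$, which is integrable in time. We can therefore define

$$dX^\star_t=Au(t,X^\star_t)\,dt+dB_t,\quad X_0^\star=X_0,\qquad Y^\star_t=u(t,X^\star_t),\qquad S^\star=\eta\cdot Y^\star .$$

**Theorem 5.2 (Equilibrium with Private Inventories).** Let $N\ge2$ and let Assumption 2.1 hold.

(i) The price $S^\star$, with the controls (3.1) for $Y=Y^\star$, is a competitive equilibrium with private inventories. Its filtrations satisfy $\mathbb G^i=\mathbb F^{X^{\star i},S^\star}$. It minimizes $\sum_iJ^i$ over all square-integrable $\mathbb F$-progressive profiles that clear the market.

(ii) $\mathbb F^{S^\star}$ is the filtration generated by the orbit process $(\Sigma X_t^\star)_t$. In particular, if no two firms have the same $(\zeta_i,\gamma_i,a_{ii}(\cdot))$, then $\mathbb F^{S^\star}=\mathbb F^{X_0,W}$.

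(iii) Every competitive equilibrium whose price is given by an analytic rule has $X=X^\star$, $Y=Y^\star$ and $S=S^\star$ on $[0,T)$.

*Proof.* By (3.4) and Proposition 3.5(b), $Y^{\star i}$ is a bounded continuous $\mathbb F$-martingale with terminal value $\phi(X_T^{\star i})$. Proposition 3.4 shows that we have a competitive equilibrium for $\mathbb G^i=\mathbb F$. By Proposition 5.1, its rule $\eta\cdot u$ has a compliance profile, so Theorem 4.4 applies.

By uniqueness, the planner's value function is $\Sigma$-invariant. Hence $\eta\cdot u(t,\cdot)$ is $\Sigma$-invariant and $u_i(t,\cdot)$ is $\Sigma_i$-invariant. Theorem 4.4 gives (ii), since continuous invariant functions separate orbits.

It also shows that $Y^{\star i}$ is adapted to $\mathbb F^{B^i,S^\star}$ and to $\mathbb F^{X^{\star i},S^\star}$. The control of firm $i$ is optimal among all $\mathbb F$-progressive controls, so it is optimal in the smaller private class to which it belongs. The state equation then gives $\mathbb F^{X_0^i,B^i,S^\star}=\mathbb F^{X^{\star i},S^\star}$. Summing the optimality inequalities under $\mathbb F$ completes (i), because payments cancel in any clearing profile.

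For (iii), apply Proposition 5.1 and Theorem 4.4 to the given equilibrium. They show that $u_i(t,X_t)$ is $\mathcal G^i_t$-measurable. Put $\Delta_t=Y_t-u(t,X_t)$. Itô's formula, (3.2) and (3.4) give

$$\Delta^i_t=\mathbb E\big[\phi(X^i_T)-u_i(t,X_t)\mid\mathcal G^i_t\big]=\mathbb E\Big[\int_t^T\nabla u_i(s,X_s)\cdot A\Delta_s\,ds\,\Big|\,\mathcal G^i_t\Big].$$

Thus $\mathbb E|\Delta_t|\le C\int_t^T(T-s)^{-1/2}\mathbb E|\Delta_s|\,ds$, and $\Delta=0$. So $X$ solves the equation defining $X^\star$. ∎

**Remark 5.3.** In the setting of [19], part (ii) says that the price reveals exactly the empirical distribution of states within each group of firms sharing the same cost coefficients and volatility. A firm never needs to form beliefs about the beliefs of others.

## 6. The Exact Nash Property

Theorem 4.4 holds whatever the drift. A deviating firm therefore cannot mislead the others about the state, and we may look for an equilibrium in feedback form. For $\hat V=(V^1,\dots,V^N)$, put $\hat u_i=-\partial_iV^i$, $\hat\Psi=\eta\cdot\hat u$ and $b=A\hat u$. The Nash system with clearing is

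$$\mathcal L^0V^i+\sum_{j\ne i}b_j\,\partial_jV^i=\frac{\hat u_i^2}{2\zeta_i}+\frac{(\hat u_i-\hat\Psi)^2}{2\gamma_i},\qquad V^i(T,x)=F(x_i).\tag{6.1}$$

**Proposition 6.1 (Solvability of the Nash System).** System (6.1) has a unique solution on $[0,T]$, and $\hat\Psi$ is an analytic rule with a compliance profile of order $2$.

*Proof.* See Appendix A.7. ∎

**Theorem 6.2 (Nash Equilibrium).** Let $N\ge2$, let Assumption 2.1 hold, and let generation be unconstrained in sign. Then the rule $\hat\Psi$ and the strategies

$$\hat g^i_t=\hat u_i(t,X_t)/\zeta_i,\qquad\hat\Gamma^i_t=(\hat u_i(t,X_t)-S_t)/\gamma_i$$

form a market-clearing Nash equilibrium. The price generates the same filtration as $(\Sigma X_t)_t$. Moreover $|\hat g^i|\le C$ for a constant independent of the baselines, so $h^i+\hat g^i\ge0$ whenever $h^i\ge C$.

*Proof.* By uniqueness for (6.1), $\hat u_i(t,\cdot)$ is $\Sigma_i$-invariant and $\hat\Psi(t,\cdot)$ is $\Sigma$-invariant. Theorem 4.4, applied under $\mathbb P$, identifies $\mathbb F^S$ and shows that the strategies are $\mathbb F^{X^i,S}$-progressive. They are bounded, hence admissible, and they clear the market.

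Let firm $i$ deviate to an admissible $(g,\Gamma)$. Under the resulting measure, Itô's formula and (6.1) give

$$J^i=\mathbb E\,V^i(0,X_0)+\mathbb E\int_0^T\Big(\tfrac{\zeta_i}2(g_t-\hat g^i_t)^2+\tfrac{\gamma_i}2(\Gamma_t-\hat\Gamma^i_t)^2\Big)dt .$$

The law of $X_0$ is unchanged, so no deviation is profitable. The last claim holds because (6.1) does not involve $h$. ∎

**Remark 6.3.** Here a deviation moves the price through the deviator's inventory, and clearing is required along equilibrium play. In [19, Section 5] the deviator's trading rate also enters the price directly. We do not treat that variant.

## 7. Large Markets

Theorem 5.2(iii) does not cover irregular or path-dependent prices. We now show that these can differ only slightly from $S^\star$.

**Assumption 7.0.** The matrix $a$ is diagonal, and $\zeta_i,\gamma_i,a_{ii}(t)\in[1/\Lambda,\Lambda]$.

In this section $C$ and $N_0$ depend only on $\Lambda,P,T$, and $\|\cdot\|$ is the $L^2(\mathbb P)$ norm. Put $v_i=y_i^{\upsilon_i}$. By Proposition 3.6(a), the map $s\mapsto v_i(t,x_i-\tau s/\gamma_i)$ is Lipschitz with constant at most

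$$\frac1{\gamma_i\upsilon_i}\le\rho:=\frac{\Lambda^2}{1+\Lambda^2}<1.$$

Hence there are unique functions $\Pi$ and $\tilde u$ with

$$\tilde u_i(t,x)=v_i\big(t,x_i-\tau\Pi(t,x)/\gamma_i\big),\qquad\Pi=\eta\cdot\tilde u .$$

The price $\Pi$ clears the market when all firms expect it to stay constant. Let $\tilde{\mathcal L}=\mathcal L^0+A\tilde u\cdot\nabla$.

**Proposition 7.1 (Approximate Marginal Values).** Under Assumption 7.0:

(a) $|\partial_j\tilde u_i|\le C\tau^{-1/2}(\delta_{ij}+1/N)$ and $|\tilde{\mathcal L}\tilde u_i|\le C\tau^{-1/2}/N$;

(b) if $N\ge N_0$, then $|\hat u_i-\tilde u_i|\le C/N$.

*Proof.* See Appendix A.8. ∎

Since $\tilde u_i>0$, part (b) shows that in large markets the sign constraint in Theorem 6.2 holds as soon as $h^i\ge C/N$.

**Theorem 7.2 (All Equilibria Are Close).** Under Assumptions 2.1 and 7.0, every competitive equilibrium, with any filtrations $\mathbb G^i$, satisfies

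$$\max_i\|X^i_t-X^{\star i}_t\|\le\frac CN,\qquad\|S_t-S^\star_t\|\le\frac C{N\sqrt{T-t}}\qquad(t<T).$$

For $N\ge N_0$, the same bounds hold for the Nash equilibrium, realized as $dX=A\hat u(t,X)dt+dB$ from the same $X_0$.

*Proof.* Put $\Delta_t=Y_t-\tilde u(t,X_t)$ and $d(t)=\max_i\|\Delta^i_t\|$. Write $\mathbb E_i$ for conditioning on $\mathcal G^i_t$. Itô's formula and (3.2) give

$$\Delta^i_t=\mathbb E_i\int_t^T\big(\tilde{\mathcal L}\tilde u_i+\nabla\tilde u_i\cdot A\Delta_s\big)ds-\big(\tilde u_i-\mathbb E_i\tilde u_i\big)(t,X_t).$$

The variable $v_i(t,X^i_t-\tau S_t/\gamma_i)$ is $\mathcal G^i_t$-measurable, and conditional expectation is the best $L^2$ approximation. So the last term has norm at most

$$\rho\,\|S_t-\Pi(t,X_t)\|=\rho\,\|\eta\cdot\Delta_t\|\le\rho\,d(t).$$

Since $|A_{ij}|\le C(\delta_{ij}+1/N)$, Proposition 7.1(a) yields

$$(1-\rho)\,d(t)\le C\int_t^T(T-s)^{-1/2}\big(N^{-1}+d(s)\big)ds .$$

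Hence $d\le C/N$. For the Nash equilibrium, with $Y=\hat u(t,X)$, this bound is Proposition 7.1(b).

Let $r(t)=\max_i\|X^i_t-X^{\star i}_t\|$. Applying the bound on $d$ to both equilibria gives

$$\max_i\|Y^i_t-Y^{\star i}_t\|\le C\tau^{-1/2}r(t)+C/N .$$

The state equation and Gronwall's inequality give $r\le C/N$. The bound on $S-S^\star=\eta\cdot(Y-Y^\star)$ follows. ∎

**Remark 7.3.** This error is smaller than the price fluctuations. Suppose that there are finitely many fixed sub-populations and that $\|X^i_0\|$ is bounded uniformly. By the strong maximum principle $\partial_zv_j<0$. Formula (A.7) below then shows that the martingale part of $\Pi(t,X_t)-\Pi(0,X_0)$ has variance of exact order $1/N$, for fixed $t\in(0,T)$. Its drift part is $O(1/N)$. So all these equilibria have the same price fluctuations at their leading order $N^{-1/2}$.

## 8. Conclusion

The single-period finite SREC market with private inventories has exact equilibria under Assumption 2.1. The non-compliance penalty, which prevents a linear-quadratic solution, is also what makes the price reveal the state. In the competitive equilibrium we construct, keeping inventories private costs nothing in efficiency.

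Revelation relies on exact, continuous observation of the price, and we give no rate for inference from discrete quotes. We also do not know whether the competitive equilibrium is exactly unique among all price processes. Multi-period markets with banking are a further open direction.

## Appendix A. Proofs

### A.1. Proof of Proposition 3.4

The running cost is a smooth, coercive, strictly convex functional of the control. The terminal cost is a continuous affine map followed by the continuous convex functional $Z\mapsto\mathbb EF(Z)$ on $L^2(\mathcal G^i_T)$. The subgradients of the latter are the measurable selections of $\partial F(Z)$. The sum and chain rules for subdifferentials [8, Chapter I] show that $0\in\partial J^i$ is equivalent to (3.1).

Clearing gives $S=\eta\cdot Y$ a.e., and then for all $t<T$ by right-continuity. The drift of $X$ is therefore $AY$, which is bounded. So $X_T$ has a density, and $Y^i_T=\phi(X^i_T)$ a.s. ∎

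### A.2. Proof of Proposition 3.5

Let $\mathcal P_{t,s}$ be convolution with the Gaussian density $K$ of $B_s-B_t$. By Itô's formula, a solution satisfies, for $t<t_1\le T$ and $p=DV$,

$$V(t)=\mathcal P_{t,t_1}V(t_1)+\int_t^{t_1}\mathcal P_{t,s}\,q(p(s))\,ds,\qquad p(t)=\mathcal P_{t,t_1}p(t_1)+\int_t^{t_1}D\mathcal P_{t,s}\,q(p(s))\,ds.\tag{A.1}$$

Since $\|D\mathcal P_{t,s}f\|_\infty\le C(s-t)^{-1/2}\|f\|_\infty$, bounded solutions of the second equation are unique.

For existence we use complex tubes of growing width, as in [13]. Let $f$ be bounded and holomorphic on $|\operatorname{Im}z|<r$. Shifting contours gives

$$\mathcal P_{t,s}f(x+iy+iy')=\int K(x-x'+iy')f(x'+iy)\,dx',\qquad|y|<r,\quad|y'|<\sqrt{s-t}.$$

The shifted kernel and its gradient have $L^1$ norms at most $C$ and $C(s-t)^{-1/2}$. The same formula with $y=0$ applies to any bounded $f$ on real space.

Consider bounded measurable $p$ on $[t_1-\delta,t_1)$ such that $p(t)$ is holomorphic on $|\operatorname{Im}z|<\sqrt{t_1-t}$. Since $\sqrt{t_1-t}\le\sqrt{t_1-s}+\sqrt{s-t}$, the right side of the equation for $p$ preserves this space. Its supremum norm is at most $C\|p(t_1)\|_\infty+C\sqrt\delta\|p\|_\infty^2$, and the analogous difference estimate holds. It is thus a contraction on a ball, for a $\delta$ controlled by $\|p(t_1)\|_\infty$. Define $V$ by the first equation in (A.1).

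Restarting on overlapping intervals gives continuation under an a priori gradient bound. It also gives bounded holomorphic extensions of width $\sqrt{\min(\delta,\tau)}$, and Cauchy's estimates bound the derivatives. We can then differentiate (A.1), with $t_1<T$, any number of times in $x$ and once in $t$. Finally, $\|p(t)-\mathcal P_{t,T}DV_T\|_\infty\le C\sqrt\tau$. This proves (a) and (b).

For (c), the translates of $p$ are bounded and locally equicontinuous on $t<T$. By dominated convergence, every subsequential limit solves the equation for $p$ with data $DV^\infty_T$. Uniqueness identifies the limit. ∎

### A.3. Proof of Proposition 3.6

On any interval of existence, (3.4) gives $u_i(t,x)=\mathbb E\phi(X^i_T)$, where $X$ starts at $(t,x)$ with drift $Au$. Hence $0<u_i<P$, and Proposition 3.5(a) gives global existence. The same argument applies to $y=y_i^\alpha$.

(a) The limits follow from this representation, because the drift is bounded. Monotonicity follows because one-dimensional flows preserve order. The function $p=\partial_zy$ solves

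$$p_t+\tfrac12a_{ii}p_{zz}+\alpha yp_z+\alpha p^2=0$$

and is bounded on $[0,t_1]$ for $t_1<T$. The function $-1/(\alpha(t_1+\varepsilon-t))$ solves the same equation, and lies below $p$ at $t_1$ for small $\varepsilon$. Apply the comparison principle, then let $\varepsilon\to0$ and $t_1\to T$.

(b) Put $\bar y^\alpha(t,z)=y_i^\alpha(t,z-\alpha P\tau/2)$ and $n(y)=y(P-y)/2$. Equation (3.5) becomes $\mathcal L^0\bar y^\alpha=\alpha\,\partial_zn(\bar y^\alpha)$. Define

$$w(t)=\int_t^T\mathcal P_{t,s}\big[\alpha n(\bar y^\alpha)-\beta n(\bar y^\beta)\big](s)\,ds .$$

Then $w_z=\bar y^\beta-\bar y^\alpha$ and $w(t,\pm\infty)=0$. Suppose that $\bar y^\beta(t,\cdot)=\bar y^\alpha(t,\cdot-c)$ at one time $t$. Then $0=\int w_z\,dz=Pc$, so $w(t,\cdot)=0$.

On the other hand,

$$\mathcal L^0w-\tfrac\beta2(P-\bar y^\alpha-\bar y^\beta)\,w_z+(\alpha-\beta)\,n(\bar y^\alpha)=0,\qquad w(T)=0 .$$

As $n(\bar y^\alpha)>0$, the Feynman–Kac formula shows that $w(t,z)$ is a strictly positive multiple of $\alpha-\beta$. Hence $\alpha=\beta$. ∎

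### A.4. Proof of Proposition 4.2

*Step 1: observable functions.* Put $[\varphi,\psi]=\nabla\varphi^\top a\nabla\psi$. Let $\varphi_1,\varphi_2,\dots$ list $\Psi$ and all its iterated brackets. Each is $C^{1,2}$ and analytic in $x$.

The covariation of $\varphi_k(\cdot,X)$ and $\varphi_l(\cdot,X)$ has the continuous density $[\varphi_k,\varphi_l](s,X_s)$. The covariation of $\varphi_k(\cdot,X)$ with $B^i$, or with $X^i$, has density $(a\nabla\varphi_k)_i(s,X_s)$. Covariations are limits in probability of sums of products of increments, and the densities are their left derivatives. By induction, for $0<s<T$:

- every $\varphi_k(s,X_s)$ is $\mathcal F^S_s$-measurable;
- every $(a\nabla\varphi_k)_i(s,X_s)$ is measurable for both $\sigma$-fields in (b).

Now fix $t$, and let $\mathcal A$ be the linear span of the $\varphi_k(t,\cdot)$. It is closed under brackets. In Steps 2–4 we use linear coordinates in which $a(t)=I$. The original coordinates become linearly independent forms $n_j\cdot x$.

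Put $H_x=\{\nabla\varphi(x):\varphi\in\mathcal A\}$ and $r=\max_x\dim H_x$. Call $x$ *regular* if $\dim H_x=r$. The regular points form an open set $O$. Its complement lies in the zero set of a nonzero analytic function, so it is null.

*Step 2: straight lines.* We prove two claims.

- **(L1)** For $\varphi,\psi\in\mathcal A$ and $k\ge0$, the function $z\mapsto\partial_s^k\psi(z+s\nabla\varphi(z))|_{s=0}$ belongs to $\mathcal A$.
- **(L2)** If $x$ is regular and $x-z\in H_z$, then $x-z\in H_x$.

Define $w_0=\varphi$ and $(k+1)w_{k+1}=-\frac12\sum_{l=0}^k[w_l,w_{k-l}]$. All these functions lie in $\mathcal A$. By the Cauchy–Kovalevskaya theorem, $w=\sum_ks^kw_k$ converges near any $(0,z)$ to an analytic solution of $\partial_sw+\frac12|\nabla w|^2=0$.

An integral curve of $\nabla w$ has acceleration $\nabla\partial_sw+D^2w\,\nabla w=0$. So, with $v=\nabla\varphi(z)$,

$$\nabla w(s,z+sv)=v\qquad\text{for small }|s|.\tag{A.2}$$

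Differentiation along $s\mapsto(s,z+sv)$ is therefore the operator $\partial_s+[w,\cdot]$. This operator preserves power series in $s$ with coefficients in $\mathcal A$, by formulas independent of $z$. This proves (L1).

For (L2), choose $\varphi$ with $v=\nabla\varphi(z)=x-z$. By (A.2), $v\in H_{z+sv}$ for small $s$. Choose $\psi_1,\dots,\psi_r\in\mathcal A$ whose gradients at $x$ span $H_x$. The function

$$s\mapsto v\wedge\nabla\psi_1(z+sv)\wedge\dots\wedge\nabla\psi_r(z+sv)$$

is analytic on $\mathbb R$. It vanishes for small $s$, since its $r+1$ factors then lie in a space of dimension at most $r$. Hence it vanishes at $s=1$, which gives $v\in H_x$.

*Step 3: $r=N$.* Write $\psi=\Psi(t,\cdot)$. Choose $p$ with all $n_j\cdot p>0$, such that its orthogonal projection $p^j$ onto $\{n_j\cdot x=0\}$ lies on none of the other such hyperplanes, for each $j$. This excludes only finitely many hyperplanes of points $p$. Choose $p_L\to p$, as $L\to\infty$, with $Lp_L$ regular.

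Fix $j$ and a closed ball around $p^j$ that meets no other hyperplane. On this ball $\Theta$ equals a constant $c$ where $n_j\cdot x>0$, and $c+P\eta_j$ where $n_j\cdot x<0$. Take a smooth $\chi:\mathbb R\to[0,1]$ equal to $1$ near $c$ and to $0$ near $c+P\eta_j$. With $d=|p-p^j|$, let $z_L$ minimize

$$|z-p_L|^2+(d^2+1)\,\chi(\psi(Lz))$$

over the ball. Testing at points just beyond $p^j$ and using (P1), we see that the minimum has limit superior at most $d^2$.

By (P1) again, any limit point $z$ of $z_L$ satisfies $n_j\cdot z\le0$ and $|z-p|\le d$. Thus $z_L\to p^j$, and $z_L$ is eventually an interior point. The first-order condition makes $p_L-z_L$ a multiple of $\nabla\psi(Lz_L)$. By (L2), $p_L-z_L\in H_{Lp_L}$.

As $j$ varies, these $N$ vectors converge to the linearly independent vectors $p-p^j$. Hence $r=N$.

*Step 4: indistinguishable points.* Suppose that $x,x'\in O$ and that every function in $\mathcal A$ agrees at $x$ and $x'$. In particular the brackets agree. Therefore $Q\nabla\varphi(x)=\nabla\varphi(x')$ defines an orthogonal matrix $Q$.

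By (L1), for $\varphi,\psi\in\mathcal A$ the analytic functions $s\mapsto\psi(x+s\nabla\varphi(x))$ and $s\mapsto\psi(x'+s\nabla\varphi(x'))$ have the same Taylor series. So $\psi(x+v)=\psi(x'+Qv)$ for all $v\in\mathbb R^N$. The map $\iota(x+v)=x'+Qv$ belongs to $\mathrm{Sym}_t$ and sends $x$ to $x'$.

In the original coordinates, its linear part satisfies $Q\,a\nabla\varphi(x)=a\nabla\varphi(x')$. If the functions $(a\nabla\varphi)_i$ also agree at $x$ and $x'$, it follows that $Q^\top e_i=e_i$.

*Step 5: measurability.* Let $I:O\to\mathbb R^{\mathbb N}$ list the functions $\varphi_k(t,\cdot)$ and, in case (b), also the functions $(a\nabla\varphi_k)_i(t,\cdot)$. By Step 4, $f$ is constant on the fibres of $I$. Since $X_t\in O$ a.s.,

$$\{f(X_t)>c\}=\{I(X_t)\in I(O\cap\{f>c\})\}\quad\text{a.s.}$$

The image set is $\sigma$-compact, hence Borel. Step 1 completes the proof. ∎

### A.5. Proof of Proposition 4.3

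By analyticity, there are only finitely many times $t$ at which some permutation preserves $a(t)$ without preserving $a(\cdot)$. Fix any other $t\in(0,T)$, and let $\iota(x)=Qx+c$ belong to $\mathrm{Sym}_t$.

Letting $L\to\infty$ in $\Psi(t,LQx+c)=\Psi(t,Lx)$ gives $\Theta(Qx)=\Theta(x)$ outside finitely many hyperplanes. So $Q$ maps the closed positive orthant onto itself and permutes its edges. That is, $Qe_i=\lambda_ie_{\pi(i)}$ for a permutation $\pi$ and numbers $\lambda_i>0$.

Fix $i$ and put $j=\pi(i)$. Taking $x$ with only its $i$-th coordinate negative gives $\eta_i=\eta_j$. Hence $\gamma_i=\gamma_j$ and $\theta_i=\theta_j$. Put $d=P\tau\theta_i$, which is positive because $N\ge2$. The two limits in (P2) give, for all $z$,

$$y_j(t,\lambda_iz+c_j)=y_i(t,z),\qquad y_j(t,\lambda_iz+c_j-d)=y_i(t,z-d).$$

Thus $(\lambda_i-1)d$ is a period of $y_j(t,\cdot)$. This function has different limits at $\pm\infty$, so $\lambda_i=1$.

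Therefore $Q$ is a permutation matrix. It preserves $a(t)$, hence $a(\cdot)$, and in particular $a_{ii}(\cdot)=a_{jj}(\cdot)$. Proposition 3.6(b) now gives $\alpha_i=\alpha_j$, so $\zeta_i=\zeta_j$ and $y_i=y_j$. Then $c_j$ is a period of $y_j(t,\cdot)$, so $c_j=0$. Thus $\iota\in\Sigma$. ∎

### A.6. Proof of Proposition 5.1

Fix $t\in(0,T)$, and let $M$ bound the drift of $X$. Put $\bar\phi_j(t,z)=\mathbb E\phi(z+B^j_T-B^j_t)$. This function is continuous in $z$ and decreases strictly from $P$ to $0$.

Since $\phi$ is monotone and $X^j$ is $\mathbb G^j$-adapted, (3.2) places $Y^j_s$ between the values $\bar\phi_j(s,X^j_s\pm M(T-s))$. Conditioning once more gives, for $t\le s<T$,

$$\bar\phi_j(t,X^j_t+M\tau)\le\mathbb E[Y^j_s\mid\mathcal F_t]\le\bar\phi_j(t,X^j_t-M\tau).\tag{A.3}$$

Take $s=t$ and sum with weights $\eta_j$. Since $X_t$ has full support and $\Psi$ is continuous, the resulting bounds on $\Psi(t,x)$ hold for all $x$. This proves (P1).

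For (P2), fix $i$ and $\kappa\in\{0,P\}$. The differences $Y^j-\kappa$ all have the same sign, so

$$K_s:=\sum_{j\ne i}\eta_j|Y^j_s-\kappa|=\big|S_s-\eta_iY^i_s-(1-\eta_i)\kappa\big| .$$

In particular $K$ is $\mathbb G^i$-adapted. If $K_t$ is small, then (A.3) with $s=t$ forces all $X^j_t$, $j\ne i$, far into the corresponding tail. Using (A.3) again, there is a bounded nondecreasing deterministic function $\omega$, with $\omega(0+)=0$, such that

$$\mathbb E[K_s\mid\mathcal F_t]\le\omega(K_t)\qquad(t\le s<T).$$

Put $\tilde y(s,z)=y_i(s,z-\kappa(T-s)\theta_i)$, with $m=1$. It solves $\mathcal L^0\tilde y+(\alpha_i\tilde y-\kappa\theta_i)\partial_z\tilde y=0$. The drift of $X^i$ differs from $\alpha_iY^i-\kappa\theta_i$ by $K/\gamma_i$ in absolute value. So the $\mathbb G^i$-adapted process $\Delta_s=Y^i_s-\tilde y(s,X^i_s)$ satisfies, by Itô's formula,

$$|\Delta_s|\le C\,\mathbb E\Big[\int_s^T(T-s')^{-1/2}\big(|\Delta_{s'}|+K_{s'}\big)ds'\,\Big|\,\mathcal G^i_s\Big].$$

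For $E\in\mathcal G^i_t$, apply Gronwall's inequality to $s\mapsto\mathbb E[|\Delta_s|\mathbf 1_E]$ on $[t,T)$. As $E$ is arbitrary, we obtain $|\Delta_t|\le C\omega(K_t)$ a.s. Hence

$$\big|\Psi(t,X_t)-\eta_i\tilde y(t,X^i_t)-(1-\eta_i)\kappa\big|\le K_t+C\omega(K_t).$$

By (A.3), $K_t$ is uniformly small when the other coordinates are far in the corresponding tail. Full support and continuity give (P2). ∎

### A.7. Proof of Proposition 6.1

System (6.1) has the form (3.3). We bound the gradient of a solution on $[t_0,T]$, with constants independent of $t_0$. Step 3 adapts the oscillation arguments of [2, 10]. The use of one-sided bounds in positively spanning directions follows [21].

Put $\mathcal L=\mathcal L^0+b\cdot\nabla$ and $V^0=-\sum_{i=1}^NV^i$. Rearranging (6.1) gives

$$\mathcal LV^i=-\ell_i(\hat u),\qquad\ell_i(y)=\frac{\upsilon_i}2y_i^2-\frac{(\eta\cdot y)^2}{2\gamma_i},\qquad\mathcal LV^0=\tfrac12\hat u^\top A\hat u\ge c|b|^2 .\tag{A.4}$$

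In particular $\mathcal LV^i\ge-\frac{\upsilon_i}2|\nabla V^i|^2$. So for a large constant $\lambda$,

$$\mathcal Le^{\lambda V^k}\ge0\qquad(k=0,\dots,N).\tag{A.5}$$

*Step 1: size.* The right side of (6.1) is nonnegative. Apply Itô's formula along the diffusion with drifts $b_j$ for $j\ne i$ and zero drift in coordinate $i$. This gives $V^i\le F(x_i)+C\sqrt\tau$. Along the diffusion with drift $b$, (A.4) gives

$$\sum_iV^i\ge\sum_iF(x_i)-C\sqrt\tau+\mathbb E\int_t^T\Big(c|b|^2-P\sum_i|b_i|\Big)ds\ge\sum_iF(x_i)-C\sqrt\tau .$$

Together these show

$$|V^i(t,x)-F(x_i)|\le C\sqrt\tau.\tag{A.6}$$

*Step 2: comparison with the driftless law.* Let $\bar F$ be a mollification of $\sum_iF(x_i)$, and put $w=V^0+\bar F$. Then $w$ is bounded by (A.6). Young's inequality and (A.4) give

$$\mathcal L^0w\ge\tfrac c2|b|^2-C|\nabla w|^2-C.$$

Hence $\mathcal L^0e^{\mu w}\ge c'|b|^2-C$ for large $\mu$.

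Let $\mathbb P^0$ and $\mathbb P^b$ be the laws of the diffusions with drifts $0$ and $b$, from any common starting time and point. Itô's formula gives $\mathbb E^0\int|b|^2ds\le C$. By Girsanov's theorem, the relative entropy of $\mathbb P^0$ with respect to $\mathbb P^b$ is at most a constant $H$. Consequently, for every event $E$,

$$\mathbb P^0(E)\,\log\big(1/\mathbb P^b(E)\big)\le H+\log2 .$$

*Step 3: Hölder continuity.* Fix $(t,x)$ with $t_0\le t<T$. For $0<r\le\sqrt\tau$ and a constant $L\ge2$ chosen below, put

$$Z_r=[t,t+r^2]\times\{|x'-x|\le Lr\},\qquad M_k=\max_{Z_r}V^k,\qquad\omega(r)=\sum_{k=0}^NM_k .$$

Since $\sum_kV^k=0$, the nonnegative functions $M_k-V^k$ sum to $\omega(r)$ on $Z_r$. Thus each $V^k$ oscillates by at most $\omega(r)$ there, and $\omega(r)$ is at most the sum of the oscillations. By (A.6), $\omega(\sqrt\tau)\le C\sqrt\tau$.

By the pigeonhole principle, there is a $k$ such that

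$$V^k(t+r^2,\cdot)\le M_k-\omega(r)/(N+1)$$

on a set $E$ filling at least a fraction $1/(N+1)$ of the ball $\{|x'-x|\le r\}$.

Start the driftless process in this ball at a time in $[t,t+r^2/4]$. It lies in $E$ at time $t+r^2$ with probability at least a constant $2\delta>0$. Fix $L$ so large that it moves farther than $Lr$ from $x$ before then with probability at most $\delta$. By Step 2, the process with drift $b$, started anywhere in $Z_{r/L}$, stays in $Z_r$ and ends in $E$ with probability at least a constant $\delta'>0$.

Optional stopping and (A.5) give, on $Z_{r/L}$,

$$e^{\lambda V^k}\le e^{\lambda M_k}\big(1-\delta'(1-e^{-\lambda\omega(r)/(N+1)})\big).$$

As $\omega$ is bounded, it follows that $\omega(r/L)\le(1-c)\,\omega(r)$. Iterating gives $\omega(r)\le Cr^\beta$ for some $\beta\in(0,1)$. Using (A.6) at distances above $\sqrt\tau$, we obtain

$$|\hat V(t,x)-\hat V(t,x')|\le C\big(|x-x'|^\beta+|x-x'|\big).$$

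*Step 4: the gradient.* Let $M=\|D\hat V\|_\infty$ on $[t_0,T]$. Use (A.1) with $t_1=\min(t+\varepsilon,T)$. If $t_1<T$, Step 3 bounds $D\mathcal P_{t,t_1}\hat V(t_1)$ by $C(\varepsilon^{(\beta-1)/2}+1)$. If $t_1=T$, this term is bounded by $C$. Hence

$$M\le C_0\big(\varepsilon^{(\beta-1)/2}+1+\sqrt\varepsilon\,M^2\big).$$

The choice $\sqrt\varepsilon=1/(2C_0M)$ gives $M\le C(M^{1-\beta}+1)$, so $M$ is bounded. Proposition 3.5 gives existence, uniqueness and analyticity.

*Step 5: the profile.* We use Proposition 3.5(c). If every coordinate tends to $+\infty$ or $-\infty$, the limiting terminal gradient is constant. The gradient of the limiting solution is then the same constant. This proves (P1).

In the situation of (P2), the limiting data are $F(x_i)$ for firm $i$ and $-\kappa x_j$ for each firm $j\ne i$. By uniqueness, the limiting gradient depends only on $(t,x_i)$. By (A.1), derivatives in directions $j\ne i$ keep their terminal values. So $\hat u_j=\kappa$, $\partial_jV^i=0$ and $\hat u_i-\hat\Psi=(1-\eta_i)(\hat u_i-\kappa)$. Equation (6.1) becomes

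$$\mathcal L^0V^i=\frac{\hat u_i^2}{2\zeta_i}+\frac{\theta_i}2(\hat u_i-\kappa)^2,\qquad\theta_i=\frac{(1-\eta_i)^2}{\gamma_i}.$$

Its solution is $U_i^{\alpha_i}(t,x_i-\kappa\tau\theta_i)-\tau\theta_i\kappa^2/2$, which is unique by the argument in A.2. This proves (P2) with $m=2$. ∎

### A.8. Proof of Proposition 7.1

(a) Put $z_i=x_i-\tau\Pi/\gamma_i$, and evaluate $v_i$ and its derivatives at $(t,z_i)$. Let $k_i=-\tau\,\partial_zv_i/\gamma_i\in[0,\rho]$. The implicit function theorem gives

$$\partial_j\Pi=\frac{\eta_j\,\partial_zv_j}{1-\eta\cdot k}=O\Big(\frac1{N\sqrt\tau}\Big),\qquad\partial_jz_i=\delta_{ij}+O\Big(\frac{\sqrt\tau}N\Big).\tag{A.7}$$

The gradient bound follows. Also

$$\tilde{\mathcal L}z_i=\upsilon_i\tilde u_i-\frac\tau{\gamma_i}\tilde{\mathcal L}\Pi,\qquad\sum_ja_{jj}(\partial_jz_i)^2=a_{ii}+O\Big(\frac{\sqrt\tau}N\Big).$$

The chain rule, (3.5) and $|\partial_z^2v_i|\le C/\tau$ now give

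$$\tilde{\mathcal L}\tilde u_i=k_i\,\tilde{\mathcal L}\Pi+O\big(1/(N\sqrt\tau)\big).$$

Summing with weights $\eta_i$ and using $\eta\cdot k\le\rho$ gives $\tilde{\mathcal L}\Pi=O(1/(N\sqrt\tau))$. This proves (a).

(b) Put $\tilde V^i=U_i^{\upsilon_i}(t,z_i)-\tau\Pi^2/(2\gamma_i)$. The formulas above, together with $|\nabla\Pi|^2\le C/(N\tau)$, give

$$\partial_j\tilde V^i=-\delta_{ij}\tilde u_i+O(1/N),\qquad\tilde{\mathcal L}\tilde V^i=-\ell_i(\tilde u)+O(1/N).$$

Let $w^i=V^i-\tilde V^i$, which vanishes at $T$. Let $e(t)=\max_i\sup_x|\nabla w^i(t,x)|$, in the Euclidean norm. Then

$$|\hat u_i-\tilde u_i|\le e+C/N,\qquad\sum_j|\partial_jV^i|\le C+\sqrt N\,e .$$

By (A.4),

$$\tilde{\mathcal L}w^i=\ell_i(\tilde u)-\ell_i(\hat u)+A(\tilde u-\hat u)\cdot\nabla V^i+O(1/N).$$

This is always bounded by some $N$-dependent constant $C_N$. At times when $e\le N^{-1/2}$, it is bounded by $C(e+1/N)$.

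By (a), the Jacobian of $A\tilde u$ has operator norm at most $C\tau^{-1/2}$. The associated stochastic flow therefore has derivative bounded by $C$. By the Bismut–Elworthy–Li formula [9], its transition operator from $t$ to $s$ maps a bounded $f$ to a function with gradient at most $C(s-t)^{-1/2}\|f\|_\infty$, uniformly in $N$. Hence

$$e(t)\le C\int_t^T(s-t)^{-1/2}\max_i\|\tilde{\mathcal L}w^i(s)\|_\infty\,ds .$$

Suppose that $e\le N^{-1/2}$ on $[t_1,T)$, which is vacuous for $t_1=T$. Gronwall's inequality gives $e\le C/N$ there. For $t<t_1$, the last display then gives

$$e(t)\le C_1/N+C'_N\sqrt{t_1-t},$$

where $C_1$ is independent of $N$, and neither constant depends on $t_1$. If $\sqrt N\ge2C_1$, the bound $e\le N^{-1/2}$ extends backward by a step of fixed length. After finitely many steps it holds on $[0,T)$, and then $e\le C/N$ throughout. ∎
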